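# Bias amplification by auxiliary case covariates in the two-subtype Cox model under subtype-dependent missingness

Claude

*Autonomous unpublished manuscript*

## Abstract

When disease subtypes are missing, the partial likelihood of Nevo, Nishihara, Ogino and Wang draws on a covariate measured for all cases, such as tumor location. It has been expected to reduce bias even when its missing-at-random assumption fails. We determine for which subtype this is guaranteed, and how large the bias can become.

We consider two subtypes with proportional baseline hazards and a categorical auxiliary covariate whose distribution depends only on the subtype. The subtypes are observed with constant probabilities $\pi_1<\pi_2$. Put $\varepsilon=1/\pi_1-1/\pi_2$. For a binary exposure with unequal subtype effects and $\varepsilon\le1$, we give a necessary and sufficient condition under which no auxiliary covariate increases the asymptotic bias of a subtype's log hazard ratio. At most one subtype satisfies it. For general bounded covariates, to first order in the difference between the subtype effects, the condition is that the cases recorded with that subtype be at least as numerous as all cases of the other.

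When the exposure is categorical and either it or the auxiliary covariate is binary, the worst-case bias for subtype 2 is exactly $-\log(1-\varepsilon)$ if $\varepsilon<1$, and is infinite otherwise. Without the auxiliary covariate it is $\log(\pi_2/\pi_1)$.

## 1 Introduction

Molecular subtypes of a disease may have different risk factors, and their effects are commonly compared with a competing risks Cox model. The subtype, however, is often unknown for many cases. Goetghebeur and Ryan (1995) and Dewanji (1992) developed partial likelihood methods under a missing-at-random (MAR) assumption. Nevo et al. (2016) added a characteristic $Q$ recorded for every case, and their likelihood $L^\star_Q$ is valid when MAR holds given $Q$; see also Bakoyannis et al. (2020). In their colorectal cancer analysis, $Q$ is tumor location, modeled as depending on the subtype alone.

In practice MAR is unlikely to hold exactly. Sensitivity analyses are available (Moreno-Betancur et al., 2015; Bakoyannis et al., 2025), but they do not say whether $Q$ should be used. Nevo et al. argued, with support from simulations, that $Q$ should still lessen the bias, because it is informative about the missing subtype.

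Related work points the same way. Simulations support the use of proxies for missing outcomes (Collins et al., 2001; Cornish et al., 2017), and bias attenuation has been proved for proxies of a confounder under monotonicity conditions (Ogburn and VanderWeele, 2012; Zhang and Lee, 2024). Auxiliary variables are known to do harm when they are colliders or predict only missingness (Thoemmes and Rose, 2014; Curnow et al., 2024; Mathur et al., 2026). Unclassified observations are known to do harm when the complete-data model is wrong (Cozman et al., 2003).

We study a setting with none of these defects. The complete-data model is correct, $Q$ is a pure proxy for the subtype, and missingness depends only on the subtype. Our first goal is to find which subtype is protected against an increase in bias, whatever $Q$ is used. Our second goal is to find the largest bias that $L^\star_Q$ can have. We give exact answers for two subtypes with proportional baseline hazards, under the conditions stated in each theorem. We are not aware of earlier answers to either question.

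Section 2 presents the model. Section 3 characterizes the protected subtype, and Section 4 gives the worst-case bias. Section 5 returns to the colorectal cancer study, and Section 6 concludes. Proofs are in Appendices A–D.

## 2 Models and notations

Let $T$ be the time to disease, $Y\in\{1,2\}$ the subtype, $X$ a vector of baseline covariates, and $O$ the indicator that the subtype is observed. For a number $u$, write $\bar u=1-u$. Throughout we assume

$$
\begin{aligned}
\lambda_k(t\mid x)&=\lambda_{01}(t)\,\alpha_k\exp(\beta_k^Tx),\qquad \alpha_1=1,\\
\Pr(Q=q\mid Y=k,T,X)&=\nu_k(q)>0,\\
\Pr(O=1\mid Y=k,T,X,Q)&=\pi_k\in(0,1),
\end{aligned}\tag{1}
$$

where $\lambda_k$ is the subtype-specific hazard, $\alpha_2>0$ is constant, and $Q$ takes finitely many values. Censoring is independent of $(T,Y,Q,O)$ given $X$. Follow-up is finite, cases occur with positive probability, and the conditional probability of remaining at risk to the end is bounded away from zero. Define

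$$
\omega_k=\bar\pi_k/\pi_k,\qquad \varepsilon=\omega_1-\omega_2=1/\pi_1-1/\pi_2 .
$$

MAR holds exactly when $\varepsilon=0$.

The estimator of Nevo et al. maximizes, over $(\alpha_2,\beta_1,\beta_2,\nu_1,\nu_2)$,

$$
L^\star_Q=\prod_{\text{cases }i}\frac{\sum_{k\in\mathcal K_i}\nu_k(Q_i)\,\alpha_k\exp(\beta_k^TX_i)}{\sum_{j\text{ at risk at }T_i}\ \sum_k\alpha_k\exp(\beta_k^TX_j)} ,
$$

where $\mathcal K_i=\{Y_i\}$ if $O_i=1$ and $\mathcal K_i=\{1,2\}$ otherwise. We have dropped their factor for the missingness model, which does not affect the estimator. A constant $Q$ gives the analysis without an auxiliary covariate.

Put $h(x)=\sum_k\alpha_k\exp(\beta_k^Tx)$ and $p_{k|x}=\alpha_k\exp(\beta_k^Tx)/h(x)$. Then

$$
L^\star_Q=\prod_{\text{cases }i}\frac{h(X_i)}{\sum_{j\text{ at risk at }T_i}h(X_j)}\ \times\prod_{\text{cases }i}\ \sum_{k\in\mathcal K_i}p_{k|X_i}\,\nu_k(Q_i).\tag{2}
$$

Suppose that $X$ is a categorical exposure coded by indicators. The two factors then have separate parameters, and the first is a correctly specified Cox partial likelihood. All the bias comes from the second.

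Let $P$ denote the distribution among cases, with $P_{kxq}=P(Y=k,X=x,Q=q)$, $P_{kx}=P(Y=k,X=x)$ and $p_k=P(Y=k)$. Tildes mark fitted quantities. Almost surely, every limit point of the fitted case distribution maximizes

$$
\ell(\tilde P)=\sum_{x,q}\Big\{\sum_k\pi_kP_{kxq}\log\tilde P_{kxq}+\Big(\sum_k\bar\pi_kP_{kxq}\Big)\log\sum_k\tilde P_{kxq}\Big\}\tag{3}
$$

over distributions under which $X$ and $Q$ are independent given $Y$ (Appendix A). The asymptotic bias of the log hazard ratio between two exposure levels, labeled 1 and 0, is therefore

$$
B_k=\log\frac{\tilde p_{k|1}}{p_{k|1}}-\log\frac{\tilde p_{k|0}}{p_{k|0}} .
$$

Our statements hold for every maximizer of (3).

Without $Q$, the maximizer is $P^0_{kx}=\pi_kP_{kx}/P(O=1\mid X=x)$, and both subtypes have the same bias,

$$
B^0=\log\frac{P(O=1\mid X=0)}{P(O=1\mid X=1)} .\tag{4}
$$

The data without $Q$ have exactly the distribution implied by a Cox model with case table $P^0$ and missingness depending only on $X$. So $B^0$ is also the bias of any estimator that ignores $Q$ and is consistent in such a model.

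## 3 When the auxiliary covariate cannot increase the bias

We state the results for subtype 2. Either sign of $\varepsilon$ is allowed, so those for subtype 1 follow by exchanging labels. Define

$$
g_x=\frac{P(Y=2,O=1\mid X=x)}{P(Y=1\mid X=x)},\qquad g=\frac{P(Y=2,O=1)}{P(Y=1)} .
$$

These ratios compare the *recorded* cases of subtype 2 with *all* cases of subtype 1.

**Theorem 1.** *Assume (1). Let $X$ be binary, $\beta_1\ne\beta_2$ and $0<|\varepsilon|\le1$.*

*(a) For every $Q$, both $B_1$ and $B_2$ have the sign of $B^0$, and at most one of them exceeds $B^0$ in absolute value.*

*(b) We have $|B_2|\le|B^0|$ for every $Q$ if and only if*

$$
g_0g_1\ \ge\ \pi_1+(1-\pi_1)g .\tag{5}
$$

*When (5) fails, some binary $Q$ gives $|B_2|>|B^0|$.*

Since $g$ lies between $g_0$ and $g_1$, condition (5) holds if both are at least one and fails if both are below one. Thus a subtype is protected if, at each exposure level, at least half of all cases are recorded as having it. This can be checked from the data. A subtype that is in the minority at both levels is never protected.

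The two subtypes cannot both be protected. Condition (5) implies $g_0g_1>\pi_1$, and its counterpart for subtype 1 implies $g_0'g_1'>\pi_2$. These are incompatible, because $g_xg_x'=\pi_1\pi_2<1$.

A similar threshold applies to continuous and multiple covariates, for any $\pi_1$ and $\pi_2$, when the subtype effects are close. Write $\beta_2=\beta_1+\delta$ and hold the rest of the model fixed. With $p_k$ evaluated at $\delta=0$, let

$$
F_{kq}=\pi_kp_k\nu_k(q),\quad F_k=\pi_kp_k,\quad u_q=\frac{F_{2q}}{F_{1q}+F_{2q}},\quad v=\sum_qF_{1q}u_q,\quad w=\sum_qF_{1q}u_q^2 .
$$

**Theorem 2.** *Assume (1). Let $X$ be bounded, with nonsingular covariance, and centered among cases at $\delta=0$. Maximize $L^\star_Q$ over a compact parameter set whose interior contains the population maximizer for $\delta=0$. As $\delta\to0$, the asymptotic bias for $\beta_2$ is $-\varepsilon\,c(Q)\,\delta+O(\|\delta\|^2)$, where*

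$$
c(Q)=\frac{p_1w-\omega_1v^2}{(p_2+\varepsilon v)(p_1-\varepsilon v)-\omega_1v+\varepsilon w}>0 .\tag{6}
$$

*Without $Q$, the coefficient is $v_0=F_1F_2/(F_1+F_2)$. We have $c(Q)\le v_0$ for every $Q$ if and only if*

$$
P(Y=2,O=1)\ \ge\ P(Y=1).\tag{7}
$$

Condition (7) is (5) with $g_0=g_1$.

## 4 Worst-case bias

We now fix $\pi_1<\pi_2$ and let the rest of the model vary. By (4), the supremum of $|B^0|$ is $\log(\pi_2/\pi_1)=\log(1+\pi_2\varepsilon)$.

**Theorem 3.** *Fix $\pi_1<\pi_2$. Take suprema over all models (1) in which $X$ is categorical and at least one of $X$ and $Q$ is binary. If $\varepsilon<1$, then*

$$
\sup|B_1|=\log(1+\varepsilon),\qquad \sup|B_2|=-\log(1-\varepsilon).
$$

*If $\varepsilon\ge1$, then $\sup|B_2|=\infty$. Each supremum is approached with both $X$ and $Q$ binary.*

For $\varepsilon<1$, then, using $Q$ raises the worst-case bias for both subtypes. As $\pi_1$ and $\pi_2$ approach a common value $\pi$, it does so by the factor $1/\pi$. The departure from MAR needed for unbounded bias is modest when most subtypes are missing. With $\pi_1=1/4$ and $\pi_2=1/3$, the analysis without $Q$ distorts a hazard ratio by a factor below $4/3$, while $L^\star_Q$ can distort it by an arbitrarily large factor.

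The worst case involves a very accurate $Q$ and a rare exposure that nearly eliminates subtype 2. To see the mechanism, let $Q$ equal $Y$ except with a small probability $\eta$. From the unexposed cases, the model estimates the error rate $\nu_1(2)$ as about $\eta\pi_1/\pi_2$, which is too low. Among the exposed cases, almost all of subtype 1, a fraction of about $\bar\pi_1\eta$ are unclassified and have $Q=2$. This exceeds the fitted error rate exactly when $\varepsilon>1$, and the likelihood attributes the excess to subtype 2.

The failure comes from using the same $\nu_k$ at all exposure levels, although that restriction is true. If $\nu_k$ is fitted separately at each level of a categorical $X$, the case model is saturated, and

$$
\frac{\tilde p_{k|x}}{p_{k|x}}=\sum_q\frac{\pi_k\,\nu_k(q)}{P(O=1\mid X=x,Q=q)} .\tag{8}
$$

Each denominator lies between $\pi_1$ and $\pi_2$. This version of $L^\star_Q$ therefore has $|B_k|\le\log(\pi_2/\pi_1)$ for every $Q$.

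## 5 Colorectal cancer example

Nevo et al. report 1,844 colorectal cancer cases. Of these, 477 were recorded as microsatellite stable (MSS, subtype 1) and 121 as showing microsatellite instability (MSI, subtype 2). We treat these proportions as population values under (1). This illustrates the theorems and is not a reanalysis of the study.

The unknown MSI share $p_2$ determines $\pi_1=477/(1844\,p_1)$ and $\pi_2=121/(1844\,p_2)$. MAR corresponds to $p_2=0.202$. The worst-case bias in Theorem 3 is finite for both subtypes only when $p_2$ is between about $0.150$ and $0.255$. Condition (7) protects the MSS coefficients whenever $p_2\le477/1844\approx0.259$. It never protects the MSI coefficients, because $121<477$.

For a numerical comparison, take $p_2=0.15$, so that $\varepsilon\approx1$. Suppose, hypothetically, that 85% of MSI tumors and 40% of MSS tumors are proximal. Then $v=0.0455$ and $w=0.01325$. Theorem 2 gives the following first-order biases, as multiples of $\beta_{\rm MSI}-\beta_{\rm MSS}$.

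| Analysis | MSS coefficient | MSI coefficient | MSI minus MSS |
|---|---|---|---|
| Without tumor location | −0.052 | −0.052 | 0 |
| With tumor location | −0.033 | −0.098 | −0.065 |

Here tumor location helps the common subtype, nearly doubles the bias for the rare one, and introduces bias into their comparison.

## 6 Discussion

Information about the missing subtype does not by itself reduce bias. In the settings of Theorems 1 and 2, a guarantee is available for at most one subtype, and never for a subtype that is in the minority throughout. None of this affects the consistency of $L^\star_Q$ when MAR holds given $Q$.

The results suggest two checks in applications. One is to refit with $\nu_k$ depending on the exposure, as in (8). The other is to fit subtype-specific Cox models that censor unclassified cases at diagnosis. These are consistent under (1), since $\pi_k$ is absorbed into the baseline hazard, although they need not be when missingness depends on the exposure.

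Our guarantees do not cover time-varying baseline hazard ratios or missingness that depends on time or exposure. Both features appear in the simulations of Nevo et al. We also leave open the case of more than two subtypes, the exact criterion for a binary exposure when $|\varepsilon|>1$, and whether the upper bounds in Theorem 3 hold when neither $X$ nor $Q$ is binary.

## Appendix A: The limiting likelihood

We use two general facts.

*Continuity.* The function (3) is a finite sum of terms $f\log\tilde f$, where $f$ is the probability of an observed cell. It is jointly upper semicontinuous in the cell probabilities and $\tilde P$, and continuous where $\tilde P>0$. The set of fitted distributions is compact, and the supremum is approached through positive ones. Hence, if the cell probabilities converge, every limit point of maximizers is a maximizer of the limit. Applied to empirical frequencies, this proves the assertion preceding (3).

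*Self-consistency.* Let $\hat P$ be obtained by allocating unclassified cases to subtypes according to $\tilde P(Y\mid X,Q)$. At a maximizer, $\hat P$ and $\tilde P$ have the same $(Y,X)$ and $(Y,Q)$ margins. This is the fixed-point property of the EM algorithm (Dempster et al., 1977). In particular, the fitted margins of $X$ and of $Q$ are correct.

For the rest of this appendix $X$ is binary. Put $a_k=P(X=1\mid Y=k)$, suppose $a_1\ne a_2$, and code $X$ so that $a_1>a_2$. Note that $a_1\neq a_2$ is equivalent to $\beta_1\ne\beta_2$, that $B^0$ has the sign of $\varepsilon$, and that $B_k=\operatorname{logit}\tilde a_k-\operatorname{logit}a_k$. Write

$$
d_k=\tilde a_k-a_k,\qquad V_k=\tilde a_k(1-\tilde a_k),\qquad \Delta=\tilde a_1-\tilde a_2,\qquad m(s)=\bar s\tilde a_1+s\tilde a_2 .
$$

Let $s_q=\tilde P(Y=2\mid Q=q)$, $m_q=m(s_q)$, $F_{kq}=\pi_kp_k\nu_k(q)$ and $F_k=\pi_kp_k$. Put $H(a,b)=a\log b+\bar a\log\bar b$. Once the margin of $Q$ is fitted, (3) is a constant plus $\sum_q\ell_q$, where

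$$
\ell_q=F_{1q}\log\bar s_q+F_{2q}\log s_q+\sum_kF_{kq}\{H(a_k,\tilde a_k)+\omega_kH(a_k,m_q)\}.\tag{9}
$$

At a maximizer, all $\tilde a_k$ and $s_q$ lie in $(0,1)$.

**Lemma 1.** *If $|\varepsilon|\le1$, every maximizer has $\Delta>0$.*

*Proof.* By exchanging both the subtypes and the exposure levels, we may assume $0\le\varepsilon\le1$. Fix $q$ and let $n_q=P(Q=q)$. At this level, let $a_u$, $a_o$ and $a_t$ be the exposure prevalences among unclassified, classified and all cases.

The $H$ terms in (9) form a weighted sum of $H(a_1,\tilde a_1)$, $H(a_u,m_q)$ and $H(a_2,\tilde a_2)$, with total weight $n_q$. Suppose $\Delta\le0$. Then $\tilde a_1\le m_q\le\tilde a_2$, while $a_1\ge a_u\ge a_2$. Since $H(a,b)=a\operatorname{logit}b+\log\bar b$, Chebyshev's sum inequality shows that replacing each first argument by $a_t$ does not decrease the sum. The sum is therefore at most $n_qH(a_t,a_t)$.

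Compare this fit with $\tilde a_k=a_k$ and $s_q=F_{2q}/(F_{1q}+F_{2q})$ for all $q$. That choice maximizes the first two terms of (9) and has $m_q=a_o$. With $K(a,b)=H(a,a)-H(a,b)$, it improves $\ell_q$ by at least

$$
F_{1q}K(a_1,a_o)+F_{2q}K(a_2,a_o)-n_qK(a_t,a_o).
$$

Now $n_qa_t=\varepsilon F_{1q}a_1+(1+\omega_2)(F_{1q}+F_{2q})a_o$, and the two coefficients sum to $n_q$. Convexity gives $n_qK(a_t,a_o)\le\varepsilon F_{1q}K(a_1,a_o)$. The improvement is thus strictly positive for every $q$. ∎

Define the quadratic polynomials

$$
\begin{aligned}
\psi_1(s)&=m\bar m+\omega_2\Delta s(m-a_2),\qquad \psi_2(s)=m\bar m+\omega_1\Delta\bar s(a_1-m),\\
\zeta(s)&=\varepsilon\Delta s\bar s-\omega_1d_1\bar s-\omega_2d_2s,
\end{aligned}
$$

where $m=m(s)$. Since $m-a_2=\bar s\Delta+d_2$ and $a_1-m=s\Delta-d_1$, both $\psi_k$ are concave and $\psi_2-\psi_1=\Delta\zeta$.

**Lemma 2.** *At a maximizer with $\Delta>0$, both $\psi_k(s_q)$ are positive for every $q$. There is a positive measure $\mu$ on the points $s_q$ such that*

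$$
F_1=\int\bar s\psi_1\,d\mu,\quad F_2=\int s\psi_2\,d\mu,\quad \frac{F_1d_1}{V_1}=\int\bar s\zeta\,d\mu,\quad \frac{F_2d_2}{V_2}=\int s\zeta\,d\mu.\tag{10}
$$

*Proof.* Put $z_q=\sum_k\omega_kF_{kq}(a_k-m_q)/(m_q\bar m_q)$. The score equations of (9) are

$$
\frac{F_{2q}}{s_q}-\frac{F_{1q}}{\bar s_q}=\Delta z_q,\qquad \frac{F_1d_1}{V_1}=\sum_q\bar s_qz_q,\qquad \frac{F_2d_2}{V_2}=\sum_qs_qz_q.\tag{11}
$$

Multiplying the first by $m_q\bar m_q$ shows that it is equivalent to

$$
\psi_1(s_q)F_{2q}/s_q=\psi_2(s_q)F_{1q}/\bar s_q .
$$

At least one of $m_q-a_2$ and $a_1-m_q$ is positive. So at least one $\psi_k(s_q)$ is positive, and hence both are. There is then $\mu_q>0$ with $F_{1q}=\mu_q\bar s_q\psi_1(s_q)$ and $F_{2q}=\mu_qs_q\psi_2(s_q)$, and the first equation gives $z_q=\mu_q\zeta(s_q)$. Let $\mu$ put mass $\mu_q$ at $s_q$. ∎

The integrands in (10) are cubic. Thus $Q$ enters only through the four positive numbers $M_j=\int s^j\bar s^{\,3-j}d\mu$, $j=0,\dots,3$. By Cauchy–Schwarz,

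$$
M_1^2\le M_0M_2,\qquad M_2^2\le M_1M_3.\tag{12}
$$

**Lemma 3.** *At a maximizer with $\Delta>0$, both $d_1$ and $d_2$ have the sign of $\varepsilon$. If $\varepsilon>0$, then*

$$
d_1\{1+\omega_2\Delta+\omega_1(1-\tilde a_1)\}<\varepsilon V_1,\qquad d_2(1+\omega_1\Delta)<\varepsilon V_2 .\tag{13}
$$

*Proof.* The last two equations of (10) read

$$
\begin{pmatrix}F_1/V_1+\omega_1(M_0+M_1)&\omega_2(M_1+M_2)\\ \omega_1(M_1+M_2)&F_2/V_2+\omega_2(M_2+M_3)\end{pmatrix}\begin{pmatrix}d_1\\d_2\end{pmatrix}=\varepsilon\Delta\begin{pmatrix}M_1\\M_2\end{pmatrix}.
$$

The determinant is positive, because $(\int s\bar s\,d\mu)^2\le\int s^2d\mu\int\bar s^2d\mu$. By Cramer's rule, $d_1$ and $d_2$ are positive multiples of

$$
\varepsilon\{M_1F_2/V_2+\omega_2(M_1M_3-M_2^2)\}\quad\text{and}\quad\varepsilon\{M_2F_1/V_1+\omega_1(M_0M_2-M_1^2)\}.
$$

The signs follow from (12).

Let $\varepsilon>0$. For $s\in(0,1)$ we have

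$$
m\bar m\ge s\bar s\,\tilde a_1(1-\tilde a_2)>\Delta s\bar s,\qquad V_1>s\Delta(1-\tilde a_1),\qquad V_2>\Delta d_2 .
$$

The last holds because $d_2<\tilde a_2$ and $\Delta<1-\tilde a_2$. Therefore

$$
\begin{aligned}
d_1\psi_1-V_1\zeta&=d_1m\bar m+\omega_2d_1\Delta s(\bar s\Delta+d_2)+V_1(\omega_1d_1\bar s+\omega_2d_2s)-\varepsilon V_1\Delta s\bar s\\
&>\Delta s\bar s\,[d_1\{1+\omega_2\Delta+\omega_1(1-\tilde a_1)\}-\varepsilon V_1],\\
d_2\psi_2-V_2\zeta&=d_2m\bar m+\omega_1d_2\Delta^2s\bar s+\omega_1d_1\bar s(V_2-\Delta d_2)+\omega_2d_2V_2s-\varepsilon V_2\Delta s\bar s\\
&>\Delta s\bar s\,[d_2(1+\omega_1\Delta)-\varepsilon V_2].
\end{aligned}
$$

By (10), the left sides integrate to zero against $\bar s\,d\mu$ and $s\,d\mu$, respectively. Both square brackets must be negative. ∎

## Appendix B: Proof of Theorem 1

Let $\sigma$ be the sign of $\varepsilon$. By Lemmas 1 and 3, $\Delta>0$ and $B_1,B_2,B^0$ all have sign $\sigma$.

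**Step 1: Reduction to three levels.** We replace $\mu$ by its upper principal representation, a classical device from moment theory (Karlin and Studden, 1966). Put $s_*=M_2/(M_1+M_2)$, and place masses

$$
\mu_0=M_0-M_1^2/M_2,\qquad \mu_*=(M_1+M_2)/(s_*\bar s_*),\qquad \mu_1=M_3-M_2^2/M_1
$$

at $0$, $s_*$ and $1$. They are nonnegative by (12) and reproduce $M_0,\dots,M_3$, so (10) still holds. Since $s_*$ is an average of the $s_q$, concavity gives $\psi_k(s_*)>0$.

Define a new auxiliary covariate with three levels, omitting any that is empty:

- a level occurring only in subtype 1, with $F_{1q}=\mu_0V_1$ and fitted value $s_q=0$;
- a level occurring only in subtype 2, with $F_{2q}=\mu_1V_2$ and fitted value $s_q=1$;
- a level $*$, with $F_{1*}=\mu_*\bar s_*\psi_1(s_*)$, $F_{2*}=\mu_*s_*\psi_2(s_*)$ and fitted value $s_*$.

By (10), the totals $F_k$ are unchanged. The values of $z_q$ at these levels are $\mu_0\zeta(0)$, $\mu_1\zeta(1)$ and $\mu_*\zeta(s_*)$. So the equations (11) for $s_*$, $\tilde a_1$ and $\tilde a_2$ hold. These equations say that $\hat P(Y=2\mid Q=*)=s_*$ and $\hat P(X=1\mid Y=k)=\tilde a_k$. With the margin of $Q$ fitted exactly, the new fit is therefore self-consistent. Its table $\tilde P_{kx}$ is the original one, since it is determined by $\tilde a_1$, $\tilde a_2$ and the margin of $X$.

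Let $\theta_k$ and $\tilde\theta_k$ be the true and fitted probabilities of level $*$ in subtype $k$. Put $\rho_x=P(X=x,Q=*,O=0)/\tilde P(X=x,Q=*)$. Self-consistency gives

$$
\tilde P_{kx}=(1-\bar\pi_k\theta_k)P_{kx}+\rho_x\tilde\theta_k\tilde P_{kx},\qquad (1-\tilde\theta_k)\tilde p_k=(1-\theta_k)p_k .
$$

With $\gamma_k=(1-\tilde\theta_k)/\tilde\theta_k\ge0$ and $b_k=\pi_k+\bar\pi_k\tilde p_k/p_k>0$, these imply

$$
1-\rho_x-\pi_kP_{kx}/\tilde P_{kx}=\gamma_k(b_kP_{kx}/\tilde P_{kx}-1).
$$

Subtract the equation for $k=2$ from that for $k=1$ and multiply by $\tilde P_{1x}$. This gives

$$
\kappa_x:=\pi_2P_{2x}\tilde P_{1x}/\tilde P_{2x}-\pi_1P_{1x}=\gamma_1\phi_x+\gamma_2\chi_x,\tag{14}
$$

where $\phi_x=b_1P_{1x}-\tilde P_{1x}$ and $\chi_x=\tilde P_{1x}(1-b_2P_{2x}/\tilde P_{2x})$.

**Step 2: An inequality valid for every $Q$.** For a vector $y=(y_0,y_1)$, write $y_+=y_0+y_1$ and $\langle y\rangle=y_1/y_+$. For positive $y$ and a vector $f$ whose entrywise product with $y$ has $(yf)_+>0$,

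$$
\langle yf\rangle-\langle y\rangle=\frac{y_0y_1(f_1-f_0)}{y_+\,(yf)_+}.\tag{15}
$$

Let $\tau_x=\tilde P_{2x}-P_{2x}=P_{1x}-\tilde P_{1x}$. The margin of $X$ is correct, so $\Delta\tau_+=p_1d_1+p_2d_2$ and $\sigma\tau_+>0$. Since $\phi_x=\tau_x-\bar\pi_1\tau_+P_{1x}/p_1$,

$$
\phi_+=\pi_1\tau_+,\qquad \langle\tau\rangle=\bar\pi_1a_1+\pi_1\langle\phi\rangle.\tag{16}
$$

Because $\sigma B_1>0$, the ratio $\sigma\phi_x/\tilde P_{1x}$ decreases in $x$, and (15) gives $\langle\phi\rangle<\tilde a_1$. Because $\sigma B_2>0$, the ratio $f_x=\sigma\chi_x/\tilde P_{1x}$ increases in $x$. Also $\sum_x\tilde P_{2x}f_x=\sigma\pi_2\tau_+>0$. As $\tilde a_1>\tilde a_2$, it follows that $\sigma\chi_+=\sum_x\tilde P_{1x}f_x>0$, and then $\langle\chi\rangle>\tilde a_1$. By (14), either $\kappa=0$ or

$$
\sigma\kappa_+>0\quad\text{and}\quad\langle\kappa\rangle\ge\langle\phi\rangle.\tag{17}
$$

**Step 3: Comparison with the fit without $Q$.** Put $L_x=P(X=x,O=1)=P_{1x}(\pi_1+g_x)$, and note that $g_0>g_1$. Define

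$$
t_x=1-\frac{\tilde P_{2x}}{P^0_{2x}}<1,\qquad \tau^0_x=P^0_{2x}-P_{2x}=\frac{\pi_2-\pi_1}{\pi_2}\,\frac{P_{1x}\,g_x}{\pi_1+g_x}.
$$

Direct substitution gives

$$
B_2-B^0=\log\frac{1-t_1}{1-t_0},\quad \kappa_x=\frac{L_xt_x}{1-t_x},\quad \frac{\tilde P_{1x}}{P^0_{1x}}=1+\frac{g_xt_x}{\pi_1},\quad \frac{\tau_x}{\tau^0_x}=1-\frac{(\pi_2+g_x)\,\sigma t_x}{|\pi_2-\pi_1|}.\tag{18}
$$

Applying (15) twice with $y_x=P_{1x}$, and using $g=\bar a_1g_0+a_1g_1$, we also get

$$
\langle\tau^0\rangle-\bar\pi_1a_1-\pi_1\langle L\rangle=\pi_1a_1\bar a_1(g_0-g_1)\Big\{\frac1{\pi_1+g}-\frac1{\pi_1g+g_0g_1}\Big\}.\tag{19}
$$

This is nonnegative exactly when (5) holds.

Suppose $|B_2|>|B^0|$, which by (18) means $\sigma t_0>\sigma t_1$. Then $\kappa\ne0$, so (17) holds. Together with (15) and (18), it gives $\sigma t_0>0$ and $\langle\kappa\rangle<\langle L\rangle$.

Since $\sigma t_0>\max(0,\sigma t_1)$ and $g_0>g_1$, the third identity in (18) gives $\sigma(B_1-B^0)<0$. This completes (a). The fourth gives $\tau_1/\tau_1^0>\tau_0/\tau_0^0$, so $\langle\tau\rangle>\langle\tau^0\rangle$. By (16) and (17),

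$$
\langle\tau^0\rangle<\langle\tau\rangle\le\bar\pi_1a_1+\pi_1\langle\kappa\rangle<\bar\pi_1a_1+\pi_1\langle L\rangle .
$$

Thus (19) is negative and (5) fails. This proves sufficiency in (b).

**Step 4: Necessity.** Suppose (5) fails. Let $Q$ have one level that occurs with probability $\eta$ in subtype 1 and never in subtype 2, and one other level $*$. As $\eta\to0$, every fitted table $\tilde P_{kx}$ tends to $P^0_{kx}$, by continuity.

At the first level, $\ell_q$ is concave in $s_q$, with derivative $F_{1q}(\omega_1\Delta d_1/V_1-1)$ at zero. The fit without $Q$ has $\omega_1\Delta d_1<V_1$. Indeed, $d_1<0$ if $\varepsilon<0$, while if $0<\varepsilon\le1$, (13) gives $\omega_1\Delta d_1\le(1+\omega_2)\Delta d_1<V_1$. So $s_q=0$ at this level for small $\eta$.

Self-consistency now yields (14) with $\gamma_1>0$ and $\gamma_2=0$. Hence $\sigma\kappa_+>0$ for small $\eta$, and by (16) and (19),

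$$
\langle\kappa\rangle=\langle\phi\rangle\ \longrightarrow\ (\langle\tau^0\rangle-\bar\pi_1a_1)/\pi_1<\langle L\rangle .
$$

By (15) and (18), every maximizer has $|B_2|>|B^0|$ for small $\eta$. By continuity, this persists when the zero probability in subtype 2 is replaced by a small positive one, as (1) requires. ∎

## Appendix C: Proof of Theorem 2

After normalization, the logarithm of (2) converges uniformly on compact parameter sets, by the usual risk-set argument (Andersen and Gill, 1982). The limit is smooth in the parameters and in $\delta$. Use as parameters the fitted distribution $\vartheta$ of $(Y,Q)$ at $x=0$, the difference $\tilde\delta=\tilde\beta_2-\tilde\beta_1$, and $b=\sum_k\tilde p_{k|0}\tilde\beta_k$.

The limit of the first factor is maximized, over all relative risk functions, by multiples of $h$. Up to constants and second-order terms, $\log h(x)=(\beta_1+p_2\delta)^Tx$ and $\log\tilde h(x)=b^Tx$. Apart from terms free of the parameters, its second-order expansion is therefore

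$$
-\tfrac12(b-\beta_1-p_2\delta)^TI\,(b-\beta_1-p_2\delta),
$$

where $I$ is the positive definite Cox information matrix.

At $\delta=0$, the limit of the second factor is uniquely maximized, at every $x$, by the distribution $\vartheta^*$ with the true margin of $Q$ and $\vartheta^*(Y=2\mid q)=u_q$. So the unique population maximizer is $(b,\tilde\delta,\vartheta)=(\beta_1,0,\vartheta^*)$.

Let $Z=1\{Y=2\}$ and $\hat Z=OZ+(1-O)u_Q$. At $\delta=0$, using $F_{2q}\bar u_q=F_{1q}u_q$,

$$
p^*:=E\hat Z=p_2+\varepsilon v,\qquad C:=\operatorname{cov}(\hat Z,Z)=p_1p^*-\omega_1v,
$$

$$
D:=\operatorname{var}\hat Z=p^*(1-p^*)-\omega_1v+\varepsilon w>0 .
$$

The first two derivatives of a case's log-likelihood in the fitted log odds of subtype 2 are $\hat Z-p^*$ and $\hat Z(1-\hat Z)-p^*(1-p^*)$. Their means are $0$ and $-D$. The score for the true log odds is $Z-p_2$. Terms containing a single factor $X$ vanish by centering. Per case, the second factor therefore has the second-order expansion

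$$
-\tfrac12D\,\tilde\delta^T\Sigma\tilde\delta+C\,\tilde\delta^T\Sigma\delta,
$$

plus a negative definite form in $\vartheta-\vartheta^*$, where $\Sigma$ is the covariance of $X$ among cases.

By compactness and the implicit function theorem, the maximizer is unique for small $\delta$. It satisfies $b=\beta_1+p_2\delta$ and $\tilde\delta=(C/D)\delta$, up to $O(\|\delta\|^2)$. To this order,

$$
\tilde\beta_2-\beta_2=\{(1-p^*)C/D-p_1\}\delta=-\varepsilon(p_1w-\omega_1v^2)\delta/D .
$$

This is (6). Since $v^2\le F_1w$, its numerator is at least $F_1w>0$. For constant $Q$ we have $v=D=v_0$ and $w=v_0^2/F_1$, so $c(Q)=v_0$.

It remains to determine the sign of $\Phi=p_1w-\omega_1v^2-v_0D$, which is that of $c(Q)-v_0$. Concavity and homogeneity of $F_1F_2/(F_1+F_2)$ give $v\le v_0$. Cauchy–Schwarz gives

$$
v-w=\sum_qF_{2q}\bar u_q^2\ \ge\ v^2/F_2 .
$$

The coefficient of $w$ in $\Phi$ is $p_1-\varepsilon v_0=F_1/(F_1+F_2)>0$. Substituting $w=v-v^2/F_2$ and factoring yields

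$$
\Phi\le(v_0-v)\Big[\frac v{v_0}\Big\{p_1p_2+\frac{F_1(p_1-F_2)}{F_1+F_2}\Big\}-p_1p_2\Big].
$$

If $F_2\ge p_1$, the right side is nonpositive. If $F_2<p_1$, it is positive for $v$ slightly below $v_0$. The two-level covariate of Step 4 attains equality and, for small $\eta$, has such a $v$. A small perturbation makes all $\nu_k(q)$ positive. ∎

## Appendix D: Proof of Theorem 3

**Upper bounds for binary $X$.** Let $0<\varepsilon<1$. If $a_1=a_2$, then (9) is maximized at $\tilde a_k=a_k$ and there is no bias. Otherwise code $X$ so that $a_1>a_2$. Lemmas 1 and 3 apply, and $B_1,B_2>0$. As $\omega_1>\varepsilon$, the first bound in (13) gives $d_1<\varepsilon a_1(1-\tilde a_1)$. Hence

$$
e^{B_1}=1+\frac{d_1}{a_1(1-\tilde a_1)}<1+\varepsilon,\qquad e^{-B_2}=1-\frac{d_2}{\tilde a_2(1-a_2)}>1-\frac{d_2}{V_2}>1-\varepsilon .
$$

**Upper bounds for binary $Q$.** The function (3) is symmetric in $X$ and $Q$, so we apply Appendix A with their roles exchanged. If $\nu_1=\nu_2$, then $B_k=B^0$, which satisfies the bounds. Otherwise fix an exposure level $x$, and put

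$$
s=\tilde p_{2|x},\qquad \Psi_k=(1+\omega_k)\psi_k(s),\qquad W=\bar s\Psi_1+s\Psi_2 .
$$

The proof of Lemma 2 shows that $p_{k|x}/\tilde p_{k|x}=\Psi_k/W$. Using $m\bar m=\bar sV_1+sV_2+s\bar s\Delta^2$, we find

$$
\Psi_1-\Psi_2=\bar sE_1+sE_2,\qquad W=(1+\omega_1)V_1\bar s^2+Js\bar s+(1+\omega_2)V_2s^2,
$$

where

$$
\begin{aligned}
E_1&=\varepsilon V_1+\omega_1(1+\omega_2)\Delta d_1,\qquad E_2=\varepsilon V_2+\omega_2(1+\omega_1)\Delta d_2,\\
J&=V_1+V_2+\Delta^2+\omega_1\{V_2+\Delta(\Delta-d_1)\}+\omega_2\{V_1+\Delta(\Delta+d_2)\}+\omega_1\omega_2\Delta(a_1-a_2).
\end{aligned}
$$

By (13), $(1+\omega_2)\Delta d_1<\varepsilon V_1$ and $(1+\omega_1)\Delta d_2<\varepsilon V_2$. Hence $0<E_k<\varepsilon(1+\omega_k)V_k$. Writing $\omega_1=\omega_2+\varepsilon$ also gives $E_1<\varepsilon(1+\omega_2)(V_1+\Delta d_1)$.

Next, $\Delta+d_2-d_1=a_1-a_2>0$ and $V_2-\Delta d_2>V_2(1+\omega_2)/(1+\omega_1)$. Dropping positive terms from $J$ in two ways,

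$$
J>V_2+\omega_1(V_2-\Delta d_2)>(1+\omega_2)V_2,\qquad J>(1+\omega_2)(V_1+\Delta d_1).
$$

So $E_1,E_2<\varepsilon J$. Comparing coefficients, both $s(\Psi_1-\Psi_2)$ and $\bar s(\Psi_1-\Psi_2)$ lie in $(0,\varepsilon W)$. These equal $\Psi_1-W$ and $W-\Psi_2$. At every exposure level, therefore,

$$
1<p_{1|x}/\tilde p_{1|x}<1+\varepsilon,\qquad 1-\varepsilon<p_{2|x}/\tilde p_{2|x}<1,
$$

which gives the bounds on $|B_1|$ and $|B_2|$.

**Sharpness.** Let $\varepsilon>0$ be arbitrary. Fix a subtype $k$ and let $j$ be the other. Every positive $2\times2$ case table arises from (1) for some exposure prevalence, $\alpha_2$ and coefficients. Take $p_{k|0}=1/2$ and $p_{k|1}=p$, and let $Q\in\{1,2\}$ differ from $Y$ with probability $\eta$. We take three limits in turn.

First let $P(X=1)\to0$. By continuity, the fitted distribution of $(Y,Q)$ given $X=0$ tends to the saturated fit

$$
\tilde p_{l|0}\,\tilde\nu_l(q)=\frac{\pi_l\,p_{l|0}\,\nu_l(q)}{P(O=1\mid X=0,Q=q)},\qquad l=1,2 .
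$$

With $r_l=\tilde p_{l|0}/p_{l|0}$, this gives

$$
S:=\sum_q\nu_j(q)\frac{\tilde\nu_k(q)}{\tilde\nu_j(q)}=\frac{\pi_kr_j}{\pi_jr_k}.
$$

By self-consistency, any limit point $\tilde p$ of $\tilde p_{k|1}$ is at least $\pi_kp$ and satisfies

$$
\frac{\pi_kp}{\tilde p}=1-\sum_q\frac{\{\bar\pi_kp\,\nu_k(q)+\bar\pi_j(1-p)\nu_j(q)\}\,\tilde\nu_k(q)}{\tilde p\,\tilde\nu_k(q)+(1-\tilde p)\tilde\nu_j(q)} .
$$

Second, let $p\to0$, along a subsequence on which $\tilde p$ converges. If $\tilde p\to0$, then $\pi_kp/\tilde p\to1-\bar\pi_jS$, which must be nonnegative. Otherwise $p/\tilde p\to0$ and the limiting sum equals one. That sum is convex in $\tilde p$, with values $\bar\pi_jS$ at zero and $\bar\pi_j<1$ at one, so this requires $\bar\pi_jS>1$. In both cases

$$
p/\tilde p\longrightarrow\max(0,\,1-\bar\pi_jS)/\pi_k .
$$

Third, let $\eta\to0$. Then $r_1,r_2\to1$ and $S\to\pi_k/\pi_j$, so

$$
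e^{-B_k}=r_k\,p/\tilde p\longrightarrow\max(0,\,1+\omega_k-\omega_j).
$$

The limit is $1+\varepsilon$ for $k=1$ and $\max(0,1-\varepsilon)$ for $k=2$. ∎
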